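# Tracking many unlabelled targets with mobile range sensors: a square-root law for feedback deployment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ targets move in a planar disc, by at most $v$ per scan and with otherwise unknown dynamics. Each of $N$ sensors reports an unordered list of ranges, with noise level $\sigma$, detection probability $p$ and no false alarms, and may be relocated freely between scans. We construct a deployment rule on a surrounding circle and a filter that uses no data association. After a transient, they locate on average 99% of the targets to within $\sigma+v+v\sqrt K/(pN)$, up to logarithmic factors. Lower bounds are proved for $v=\sigma$ and a disc of radius at least $K^5\sigma$. For radius $K^5\sigma$ and fixed $p$, up to logarithmic factors, accuracy at the noise level takes $\sqrt K$ sensors with feedback deployment and $K$ sensors without it. If also $p<1$, the error $\sigma\sqrt K/N$ is optimal for smaller teams on the circle.

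## 1. Introduction

Tracking with a sensor network involves two coupled decisions: how to process the measurements and where to take them. Hu and Hu (2010) treated both for one target and mobile scalar range sensors, by combining a nonlinear filter with a triangular formation that follows the estimate. They left open the case of several targets and named data association as an obstacle. A range sensor does not reveal which target produced which range, and wrongly combined ranges create ghost targets.

This paper studies that case for targets whose dynamics are unknown apart from a speed bound. Many algorithms exist, including multidimensional assignment (Deb et al., 1997), symmetric measurement equations (Kamen, 1992) and intensity filters (Mahler, 2003). Less is known about the number of sensors that any algorithm needs.

With exact data, $2K+1$ range sensors in general position exclude all ghosts (Shi et al., 2022), and $O(\log K\log\log K)$ generic linear projections determine any $K$ points (Matoušek et al., 2008). These results give no noise bounds. For unlabelled projections, Dym et al. (2025) obtain a distortion of order $K^2$ from order $K^2$ directions. In tomography, Alberti et al. (2023) stably recover a fixed $K$-sparse image from about $K$ random views. It is therefore natural to ask how many range sensors are needed to follow $K$ moving targets in noise, and how many are saved by letting the estimate steer them.

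We give two results, stated here up to logarithmic factors.

- Sensors that can be relocated along a surrounding circle attain the error $\sigma+v+v\sqrt K/(pN)$ for all but a small expected fraction of the targets. This holds for every $N\ge1$, without an initial estimate and without any separation between targets.
- Let $v=\sigma$ and let the region have radius at least $K^5\sigma$. Then accuracy at the noise level requires $\sqrt K$ sensors wherever they are placed, and $K$ sensors if their motion ignores the measurements. For fixed $p<1$, the rate $\sigma\sqrt K/N$ cannot be improved by smaller teams on the circle.

The deployment rule favours positions from which many predicted targets have the same range. The factor $\sqrt K$ comes from Córdoba's (1977) argument for the Kakeya maximal function.

Several other ingredients are borrowed. Sensors moving on a boundary appear in Martínez and Bullo (2006). Sampling adapted to a subspace or a support appears in Cohen and Migliorati (2017) and Boyer et al. (2019). Squared ranges are used for circular means by Finch et al. (2007). One of our lower bounds uses unpredictable paths (Benjamini et al., 1998) in a second-moment argument, as do Arias-Castro et al. (2008).

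Section 2 formulates the problem. Section 3 designs and analyses the filter and the deployment. Section 4 proves the lower bounds.

The following notation is used: $|\cdot|$ is the Euclidean norm; $\|\cdot\|$ is the $L^2$ norm; $e_\theta=(\cos\theta,\sin\theta)$; $E_\theta$ is the uniform average over $\theta\in[0,2\pi)$; TV is total variation distance; $C,c>0$ are absolute constants whose values may change.

## 2. Problem formulation

Time is divided into scans $t=1,2,\dots$, and $x_k(t)\in\mathbb R^2$ is the position of target $k=1,\dots,K$.

**Assumption 1.** The trajectories do not react to the sensors, and
$$|x_k(t)|\le R,\qquad |x_k(t+1)-x_k(t)|\le v. \tag{1}$$

We treat the trajectories as deterministic. Random trajectories that satisfy (1) and are independent of the sensors are covered by conditioning.

Sensor $i=1,\dots,N$ is at $s_i(t)$ and reports the unordered list
$$y_i(t)=\{\,|x_k(t)-s_i(t)|+\sigma\omega_{ikt}:\ k\text{ is detected}\,\}. \tag{2}$$
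The $\omega_{ikt}$ are standard normal, each detection has probability $p\in(0,1]$, and all noises and detections are independent. The parameters $K,p,v$ and $R\ge\sigma>0$ are known.

A *strategy*, possibly randomized, chooses the positions $s_i(t)$ from earlier lists. It outputs $K$ points $\hat X(t)$ from the lists up to time $t$. It is *open-loop* if the positions do not depend on the lists, and *static* if they also do not depend on time. It is a *perimeter* strategy if all sensors stay on the circle of radius $R_s=2R/\alpha$ about the origin. Here $\alpha\le1/4$ is an absolute constant fixed in Lemma 4.

**Definition 2.** Let $M_\ell(t)$ be the least number of targets left unmatched when targets are paired one-to-one with points of $\hat X(t)$ at distance at most $\ell$. The *tracking radius* of a class of strategies is the infimum of the $\ell$ for which some strategy in the class satisfies
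$$\limsup_{t\to\infty}\ \sup_{\text{trajectories}}E[M_\ell(t)]\le K/100 .$$

This criterion concerns positions only, and not identities.

The following matrix Chernoff bound (Tropp, 2012, Theorem 1.1) will be needed.

**Lemma 3.** Let $X_j$ be independent positive semidefinite $d\times d$ matrices with $X_j\preceq rI$ and $\sum_jE[X_j]\succeq\mu I$. Then $\sum_jX_j\succeq\frac\mu2I$ with probability at least $1-de^{-\mu/(8r)}$.

## 3. Filter design and analysis

The filter runs at several resolutions, called levels. Each level tells the next finer one where to look.

### 3.1 Filter and deployment design

Fix $\varepsilon\in(0,1)$ and put
$$L=\log\frac{eKNR}{p\varepsilon\sigma},\qquad b=C_1L,\qquad B=\lceil C_2b^2\rceil,\qquad \zeta=\varepsilon^2/B .$$
Here $C_2$, and then $C_1$, are sufficiently large absolute constants.

**One level.** A level has a length unit $a\ge\sigma$ with $R/a\ge2b$, and all its lengths, including $\sigma$, are expressed in this unit. It processes a block of $T$ scans, numbered $1,\dots,T$. The perimeter has radius $\rho=R_s/a$. Let $\mathbb D$ be the disc of radius $\alpha\rho$, so that the targets stay at distance at least $2b$ from its complement.

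Let $\varphi$ be the Gaussian density with covariance $bI$. The level estimates
$$\bar h=\frac1T\sum_th_t,\qquad h_t=\sum_k\varphi(\cdot-x_k(t)).$$

For a sensor at $\rho e_\theta$, define
$$u_\theta(x)=\frac{|x-\rho e_\theta|^2-\rho^2}{2\rho}=\frac{|x|^2}{2\rho}-x\cdot e_\theta,\qquad (A_\theta f)(\nu)=\int e^{\mathrm i\nu u_\theta(x)}f(x)\,dx .$$
We regard $A_\theta f$ as an element of $L^2((0,\infty),\nu e^{-\nu}d\nu)$, with the real part of the inner product. The list of sensor $i$ at scan $t$ is converted into
$$Y_{it}(\nu)=\frac1p\sum_{z\in y_i(t)}E_\gamma\exp\Big(\mathrm i\nu\,\frac{(z+\sqrt{b-\sigma^2}\,\gamma_1)^2+b\gamma_2^2-\rho^2}{2\rho}\Big),$$
where $E_\gamma$ integrates out independent standard normal variables $\gamma_1,\gamma_2$.

If $z$ comes from target $k$, the fraction in the exponent has the law of $u_\theta(x_k+\sqrt b\,\gamma)$. The targets contribute independent terms, each of norm at most $1/p$ and nonzero with probability at most $p$. Hence, given the angle $\theta$,
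$$E[Y_{it}]=A_\theta h_t,\qquad E\|Y_{it}-A_\theta h_t\|^2\le K/p. \tag{3}$$

Before the block starts, the level receives a *weight* $w$. This function is constant on the squares of the unit grid. It vanishes outside a union $S\subset\mathbb D$ of these squares and satisfies $w\ge1$ on $S$. Define
$$\kappa(\theta)=\sup_{u\in\mathbb R}\int\frac{w(x)\,dx}{1+(u_\theta(x)-u)^2}. \tag{4}$$
Thus $\kappa(\theta)$ measures the heaviest range ring seen from $\rho e_\theta$.

The angles $\theta_{it}$ are drawn independently, with density $q$ relative to the uniform law. The **feedback rule** is
$$q=\kappa/E_\theta\kappa ,$$
with $q=1$ if $w=0$. The **open-loop rule** is $q=1$.

Subdivide the unit squares into squares of side $1/\lceil e^b\rceil$. Among real functions $f_1,\dots,f_T$ that are supported in $S$ and constant on the small squares, minimize
$$\frac1N\sum_{i,t}\frac{\|A_{\theta_{it}}f_t-Y_{it}\|^2}{q(\theta_{it})}+\sum_t\|\Pi f_t\|^2+T^2\sum_{t<T}\Big\|\frac{f_{t+1}-f_t}{w}\Big\|^2 . \tag{5}$$
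Here $\Pi$ is the Fourier projection onto frequencies of modulus greater than 1, and norms involving $1/w$ are taken over $S$. The output $\hat h$ is the $L^2$ projection of the time average of a minimizer onto the convex set $\{f:0\le f\le K,\ \int f\le K\}$. This set contains $\bar h$.

**The cascade.** Put $\kappa_0=B^4\sqrt K$ for the feedback rule and $\kappa_0=B^7K$ for the open-loop rule. In the original units, set
$$T_0=\Big\lceil\frac{\kappa_0}{\zeta^2pN}\Big\rceil,\qquad a_0=\sigma+\frac{vLT_0}{\zeta},\qquad T_j=T_0B^{2j},\qquad a_j=a_0B^{3j}. \tag{6}$$
The levels are those $j=0,\dots,J-1$ for which $R/a_j\ge2b$, so $J\le L$. Level $j$ has unit $a_j$ and uses the scans $t\equiv j\pmod J$, in successive blocks of $T_j$ scans.

The top level takes $w=\sqrt K$ on all unit squares contained in $\mathbb D$. Any other level $j$ starts once level $j+1$ has produced an output, and each of its blocks uses the latest such output $\hat h^+$. For each unit square $Q$ of level $j+1$, with centre $c_Q$, compute in the units of that level
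$$n_Q=2\int_{|x-c_Q|\le b+3}\hat h^+(x)\,dx .$$
If $n_Q\ge1/2$, set $w=\sqrt{2n_Q}$ on the unit squares of level $j$ contained in $Q\cap\mathbb D$. Set $w=0$ elsewhere. Since $\sum_Qn_Q\le Cb^2K$, and since $\alpha\rho<4bB^3$ at the top level, every level satisfies
$$\|w\|^2\le CB^6b^2K. \tag{7}$$

**The estimate.** Take the latest output $\hat h$ of level 0 and a uniformly shifted grid of squares $U$ of side $G=\zeta^{-1/2}$, in the units of that level. Round each $\int_U\hat h$ to the nearest integer and put that many points in $U$. Then add or delete points to obtain exactly $K$. If $J=0$, put all $K$ points at the origin.

### 3.2 Stability analysis

The first lemma is an observability estimate.

**Lemma 4.** If $\alpha$ is small enough, every real $f\in L^2(\mathbb D)$ satisfies
$$E_\theta\|A_\theta f\|^2\le C\|f\|^2,\qquad \|f\|^2\le C\big(E_\theta\|A_\theta f\|^2+\|\Pi f\|^2\big).$$

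*Proof.* For $x,y\in\mathbb D$ put $d=|x-y|$. Then $u_\theta(x)-u_\theta(y)=d(\beta-\cos(\theta-\theta_0))$ for some $\theta_0$ and some $|\beta|\le\alpha$. The kernel of the form $E_\theta\|A_\theta f\|^2$ is therefore $\operatorname{Re}F(1-\mathrm i\beta d)$, where
$$F(z)=\int_0^\infty\nu e^{-z\nu}J_0(\nu d)\,d\nu=z(z^2+d^2)^{-3/2}$$
and $J_0$ is the Bessel function. We claim that
$$|\operatorname{Re}F(1-\mathrm i\beta d)-F(1)|\le C\alpha(1+d)^{-3}. \tag{8}$$

For $d\le4$ this follows by differentiation, because $\operatorname{Re}(z^2+d^2)\ge1$ between the two arguments. For $d>4$, write $F(z)=d^{-2}\Phi(z/d)$ with $\Phi(z)=z(1+z^2)^{-3/2}$. Since $\operatorname{Re}\Phi(-\mathrm i\beta)=0$, the difference in (8) equals
$$d^{-2}\int_0^{1/d}\operatorname{Re}\big(\Phi'(\tau-\mathrm i\beta)-\Phi'(\tau)\big)\,d\tau=O(\alpha d^{-3}).$$

The kernel $F(1)=(1+d^2)^{-3/2}$ has Fourier multiplier $2\pi e^{-|\xi|}$. By (8) and Young's inequality, the remaining kernel has operator norm at most $C\alpha$. This gives the upper bound, and also
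$$E_\theta\|A_\theta f\|^2\ge\frac{2\pi}{e}\big(\|f\|^2-\|\Pi f\|^2\big)-C\alpha\|f\|^2 .$$
For small $\alpha$ the lower bound follows. ∎

The second lemma is the source of the square root.

**Lemma 5.** For real $f$ supported in $S$,
$$\|A_\theta f\|^2\le\kappa(\theta)\int_S\frac{f^2}{w}.$$
Moreover, $\kappa(\theta)\le\|w\|^2$ and $E_\theta\kappa\le C\|w\|\sqrt{\log\rho}$.

*Proof.* Let $g(u)=1/(1+u^2)$. The kernel of $\|A_\theta f\|^2$ is $\operatorname{Re}(1-\mathrm iu)^{-2}$ at $u=u_\theta(x)-u_\theta(y)$, and its modulus is at most $g(u)$. The first claim now follows from
$$2|f(x)f(y)|\le f(x)^2\frac{w(y)}{w(x)}+f(y)^2\frac{w(x)}{w(y)}.$$
The second follows from $w\le w^2$.

For the third, choose a measurable maximizer $u(\theta)$ in (4). For a quarter circle $I$, put
$$\Psi(x)=\int_Ig(u_\theta(x)-u(\theta))\,d\theta .$$
If $\theta\ne\theta'$ lie in $I$, the line through the two sensors is at distance at least $c\rho$ from $\mathbb D$. Hence $x\mapsto(u_\theta(x),u_{\theta'}(x))$ is injective on $\mathbb D$. Its Jacobian has modulus
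$$|(x/\rho-e_\theta)\times(x/\rho-e_{\theta'})|\ge c|\theta-\theta'| .$$
Changing variables gives
$$\int_{\mathbb D}\Psi^2\le C\iint_{I\times I}\min\big(\rho^2,|\theta-\theta'|^{-1}\big)\,d\theta\,d\theta'\le C\log\rho .$$
Apply the Cauchy–Schwarz inequality to $\int_I\kappa=\int w\Psi$ and sum over the four quarters. ∎

By (7) and Lemma 5, both deployment rules satisfy $\kappa/q\le\kappa_0$.

**Lemma 6.** Fix a weight with $\kappa/q\le\kappa_0$, and suppose that $NT\ge B^2\kappa_0$. Put
$$\Gamma=\max_t\int_{\mathbb R^2\setminus S}h_t^2,\qquad \Xi=T^2\max_{t<T}\Big\|\frac{h_{t+1}-h_t}{w}\Big\|^2,$$
with $\Xi=0$ if $T=1$. Then
$$E\|\hat h-\bar h\|^2\le C\Big(\Gamma+\Xi+\frac{K\kappa_0}{pNT}+K^2T\rho^2e^{-b}\Big).$$

*Proof.* Let $\mathcal M(f)$ be the quadratic part of (5), and define
$$\mathcal Q(f)=\sum_t\|f_t\|^2+T^2\sum_{t<T}\|(f_{t+1}-f_t)/w\|^2 .$$
For real numbers $z_1,\dots,z_T$ and $w\ge1$,
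$$\frac{z_t^2}{w}\le\frac1{Tw}\sum_sz_s^2+\frac1w\sum_{s<T}|z_{s+1}^2-z_s^2|\le\frac2T\sum_sz_s^2+\frac T{w^2}\sum_{s<T}(z_{s+1}-z_s)^2 .$$
Integrating over $S$ and using Lemma 5, we obtain
$$\|A_\theta f_t\|^2\le2\kappa(\theta)\mathcal Q(f)/T. \tag{9}$$

Each random summand of $\mathcal M$ is thus at most $2\kappa_0\mathcal Q/(NT)$. The deterministic part can be split into pieces that obey the same bound. Lemma 4 gives $E[\mathcal M]\succeq c\mathcal Q$, and there are at most $CT\rho^2e^{2b}$ unknowns. By Lemma 3, applied in a basis orthonormal for $\mathcal Q$,
$$\mathcal M\succeq c\mathcal Q \tag{10}$$
except with probability $CT\rho^2e^{-b}$. On the exceptional event we use $\|\hat h-\bar h\|^2\le2K^2$.

When (10) holds, the minimizer is $f^{\rm s}+f^{\rm n}$. The first term corresponds to the data $A_{\theta_{it}}h_t$ and the second to the errors $\eta_{it}=Y_{it}-A_{\theta_{it}}h_t$.

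Let $\mathcal J$ be (5) with error-free data. Let $f_t^\circ$ be obtained by averaging $h_t$ over the small squares of $S$. Then
$$\mathcal M(f^{\rm s}-f^\circ)=\mathcal J(f^\circ)-\mathcal J(f^{\rm s})\le\mathcal J(f^\circ).$$
The bound $|\nabla h_t|\le K$ and the Gaussian tails give
$$\|f_t^\circ-h_t\|^2\le\Gamma+CK^2\rho^2e^{-b},\qquad \|\Pi h_t\|^2+\|A_\theta(h_t1_{\mathbb D^c})\|^2\le CK^2e^{-b}.$$
Averaging over small squares does not increase the last term of (5). Lemma 4 therefore yields
$$E[\mathcal J(f^\circ)]\le CT(\Gamma+\Xi+K^2\rho^2e^{-b}).$$

By (10), $\mathcal Q(f^{\rm n})$ is at most $C$ times the squared $\mathcal Q$-dual norm of the functional
$$f\mapsto\frac1N\sum_{i,t}\frac{\langle A_{\theta_{it}}f_t,\eta_{it}\rangle}{q(\theta_{it})}.$$
Its summands are independent and centred. By (3) and (9), its expected squared norm is at most
$$\frac{NT}{N^2}\cdot\frac{2K}{pT}\,E_\theta[\kappa/q]\le\frac{2K\kappa_0}{pN}.$$

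Finally, the time average of any $f$ has squared norm at most $\mathcal Q(f)/T$, and the projection does not increase the distance to $\bar h$. Combining these estimates proves the lemma. ∎

We can now state the main result.

**Theorem 7.** Under Assumption 1 and the measurement model (2), let $N\ge1$, $\varepsilon\in(0,1)$ and
$$\ell=\Big(\frac L\varepsilon\Big)^C\Big(\sigma+v+\frac{v\sqrt K}{pN}\Big).$$
The perimeter strategy above, with the feedback rule, satisfies $E[M_\ell(t)]\le\varepsilon K$ for all trajectories and all $t\ge e^{CL}$. With the open-loop rule the same holds with $K$ in place of $\sqrt K$ in $\ell$. Each least-squares problem (5) has at most $e^{CL}$ unknowns.

Here $e^{CL}$ is polynomial in $K$, $N$, $R/\sigma$, $1/p$ and $1/\varepsilon$.

*Proof.* We prove the bound at radius $2Ga_0$. By (6), this is at most $\ell$ whenever $L\ge2$. If $L<2$, then $R/\sigma\le e^{L-1}\le L^2$ and $J=0$, so the origin is within $\ell$ of all targets. Whenever $J=0$ we also have $R<2ba_0\le2Ga_0$. We may therefore assume $J\ge1$.

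*Step 1: motion.* During $JT_j$ scans a target moves by at most
$$vJT_j\le\zeta B^{-j}a_j. \tag{11}$$
Consider a block of level $j<J-1$. At most $3JT_{j+1}$ scans separate its end from the start of the block that produced $\hat h^+$. During this time each target moves by at most one unit of level $j+1$.

*Step 2: quality of the weight.* Let $m_Q$ count the targets that come within two such units of $c_Q$ during the current block. They were within three units of $c_Q$ throughout the coarser block. Writing $\bar h^+$ for the true average over that block, we get
$$m_Q\le n_Q+d_Q,\qquad d_Q=2\int_{|x-c_Q|\le b+3}|\hat h^+-\bar h^+| .$$
By the Cauchy–Schwarz inequality, $\sum_Qd_Q^2\le Cb^4\|\hat h^+-\bar h^+\|^2$.

If $n_Q<1/2$, then $m_Q\le2d_Q$, because $m_Q$ is an integer. If $n_Q\ge1/2$, then $m_Q^2/(2n_Q)\le n_Q+2d_Q^2$.

Now use the units of level $j$. Targets not counted in $m_Q$ stay at distance at least $b$ from $Q$. All targets stay at distance at least $b$ from the unit squares not contained in $\mathbb D$. The corresponding Gaussian tails contribute at most $C\delta_j$ to $\Gamma+\Xi$, where $\delta_j=K^2T_j^2\rho^2e^{-b}$. Using (11) and $\|\varphi\|,\|\nabla\varphi\|\le1$, we obtain
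$$\begin{aligned}\Gamma+\Xi&\le C\sum_{n_Q<1/2}m_Q^2+C\zeta^2B^{-2j}\sum_{n_Q\ge1/2}\frac{m_Q^2}{2n_Q}+C\delta_j\\&\le Cb^4\|\hat h^+-\bar h^+\|^2+CKb^2\zeta^2B^{-2j}+C\delta_j .\end{aligned}$$
At the top level, where $w=\sqrt K$, the same bound holds without the first term.

*Step 3: recursion.* Each of $K,T_j,\rho,\zeta^{-1},B^{2j}$ is at most $B^Ce^{CL}$. Thus $\delta_j\le K\zeta^2B^{-2j}$ when $C_1$ is large.

Let $\mathcal E_j$ be the supremum of $E\|\hat h-\bar h\|^2$ over the blocks of level $j$, and put $\mathcal E_J=0$. Apply Lemma 6 conditionally on the scans before the block. With (6), this gives
$$\mathcal E_j\le Cb^4\mathcal E_{j+1}+CKb^2\zeta^2B^{-2j}.$$
The constant $C$ does not depend on $B$, so $Cb^4B^{-2}\le1/2$ for large $C_2$. Downward induction gives $\mathcal E_j\le2CKb^2\zeta^2B^{-2j}$.

*Step 4: rounding.* By time $2J\sum_jT_j+J\le e^{CL}$, level 0 has produced an output $\hat h$. Let $k_U$ be the number of targets in the square $U$ at time $t$. By (11), each target is within one unit of all its positions in the latest block. The random shift of the grid therefore gives
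$$E\sum_U\Big|k_U-\int_U\bar h\Big|\le CKb/G .$$
At most $K$ squares are occupied, so
$$E\sum_U\Big(k_U-\int_U\hat h\Big)_+\le\frac{CKb}G+G\sqrt{K\mathcal E_0}\le CKb\sqrt\zeta .$$

Since $\int\hat h\le K$, the sum of the absolute errors is at most twice the sum of their positive parts. Rounding at most doubles it, and so does adjusting the number of points to $K$. Matching inside each square gives
$$E[M_{2Ga_0}(t)]\le CKb\sqrt\zeta\le CK\varepsilon/\sqrt{C_2}\le\varepsilon K .$$
The number of unknowns was bounded in the proof of Lemma 6. ∎

## 4. Limits of sensor coordination

In this section we show that the exponents in Theorem 7 cannot be improved at the noise level, and that the feedback rate is optimal when detections can be missed. We take $v=\sigma$ and use $\sigma$ as the unit of length. From here on $L=\log K$, the number $K$ is large, and the auxiliary symbols of Section 3 are reused.

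The first lemma converts a lack of information into missed targets.

**Lemma 8.** Suppose that $K'\ge K/3$ targets are at $c_k+a\xi_k$, where the $\xi_k$ are uniform on the unit disc and the fixed points $c_k$ are at least $4a$ apart. Suppose that, for each $k$, the estimate is a function of a random variable $D_k$. If the TV distance between the law of $(\xi_k,D_k)$ and the product of its marginals is at most $1/4$ on average over $k$, then $E[M_{a/10}]\ge K/5$.

*Proof.* Let $n_k$ count the estimated points at distance less than $2a$ from $c_k$, so that $\sum_kn_k\le K$. Under the product law, target $k$ is within $a/10$ of an estimated point with probability at most $E[n_k]/100$. Hence $E[M_{a/10}]\ge K'-K'/4-K/100\ge K/5$. ∎

The second lemma identifies motions that are almost invisible in an unordered list. For $r\in\mathbb R^n$ with $n\le K$, let $P(r)$ be the law of the unordered list $\{r_i+\omega_i\}$.

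**Lemma 9.** Let $0<\delta\le L^{-5}$. Suppose that every interval of length $\delta$ contains at most $4L$ of the $r_i$, and that $|\sum_iV_ie^{\mathrm i\xi r_i/\delta}|\le\eta$ for $|\xi|\le1$. Then
$$\Big\|\sum_iV_i\,\partial_iP(r)\Big\|_{L^1}\le K^2\Big(\eta+e^{-cL^2}\sum_i|V_i|\Big).$$

*Proof.* We first expand the derivatives within a group of indices, numbered $1,\dots,g$. Let $\tau_m$ exchange $r_m$ and $r_{m+1}$. Put $F_1=\partial_1P$ and
$$F_{m+1}(r)=\frac{F_m(r)-F_m(\tau_mr)}{r_m-r_{m+1}}=\int_0^1\big((\partial_m-\partial_{m+1})F_m\big)\big(sr+(1-s)\tau_mr\big)\,ds .$$
Since $P$ is symmetric, $F_m$ is the divided difference of the data $(r_i,\partial_iP(r))_{i\le m}$. Newton's formula, extended by continuity to coincident points, gives
$$\partial_iP=\sum_{m=1}^gF_m\prod_{l<m}(r_i-r_l),\qquad i\le g. \tag{12}$$

The maps $sI+(1-s)\tau_m$ are contractions. By induction, $F_m$ is thus an average of derivatives of $P$ of order $m$, in directions of length at most $\sqrt2$. A derivative of order $m$ of a standard Gaussian density in unit directions has $L^1$ norm at most $\sqrt{m!}$, by the $L^2$ bound for Hermite polynomials. Hence $\|F_m\|_{L^1}\le(2m)^{m/2}$.

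Next we localize. Put $z_i=r_i/\delta$, and let $\chi$ be $1_{[0,1]}$ convolved with the $N(0,L^2)$ density. Split each $V_i$ by the partition of unity $\sum_{j\in\mathbb Z}\chi(z_i-j)=1$. Terms with $|z_i-j|>L^2$ contribute at most $e^{-cL^2}\sum_i|V_i|$. The other terms form at most $CKL^2$ groups, one for each $j$, of size $g\le12L^3$.

Consider one group and translate so that $j=0$. By (12), its contribution is at most
$$5L^{3/2}\sum_{m\le g}\Big|\sum_{i\le g}V_i\psi_m(z_i)\Big|,\qquad \psi_m(z)=\chi(z)\prod_{l<m}5L^{3/2}\delta\,(z-z_l).$$
The product has modulus at most 1 for $|z|\le L^2$, and at most $e^{|z|/100}$ for all complex $z$. Consequently $\|\psi_m\|_{L^1}\le2$, and $|\psi_m(z)|\le e^{-cL^2}$ for real $|z|>L^2$. We may therefore extend the inner sum to all $i$.

Shifting the contour to $\operatorname{Im}z=\pm L^2$ gives $|\hat\psi_m(\xi)|\le e^{-L^2|\xi|+0.6L^2}$. By Fourier inversion, the inner sum is at most $C\eta+e^{-cL^2}\sum_i|V_i|$. Summing over $m$ and over the groups completes the proof. ∎

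**Theorem 10.** Let $v=\sigma$ and $R\ge K^5\sigma$. Fix $p\in(0,1]$, and let $K$ be sufficiently large, depending on $p$.

(a) If $N\le\sqrt K/L^7$, the tracking radius of all strategies, with sensors anywhere in the plane, is at least $\sigma(\sqrt K/N)^{1/2}L^{-C}$.

(b) If $p<1$ and $N\le\sqrt K/L^7$, the tracking radius of perimeter strategies is at least $\sigma(\sqrt K/N)L^{-C}$.

(c) If $N\le K$, the tracking radius of open-loop strategies is at least $\sigma(K/N)^{1/2}L^{-C}$, and that of static strategies is at least $\sigma(K/N)L^{-C}$. The sensors may be anywhere in the plane.

In each proof we fix a large time and choose random trajectories that rest until the last $T$ scans. The earlier lists then carry no information about the subsequent motion. We renumber the last scans $1,\dots,T$.

*Proof of (a).* Put $T=\lfloor c(\sqrt K/N)^{1/2}/L\rfloor$. Start the targets at points $c_k$ of a square grid with spacing $4T$ and diameter at most $CT\sqrt K$. Move them uniformly to $c_k+T\xi_k$, with independent $\xi_k$ uniform on the unit disc.

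By Poisson summation, $N(r,1)$ is within $e^{-cL^2}$ in TV of the law of $Z+N(0,1/2)$. Here $Z$ has weights proportional to $e^{-(z-r)^2}$ on the points $z\in L^{-1}\mathbb Z$ with $|z-r|\le L$. Up to a total TV error $o(1)$, each list can thus be generated from independent noise and the histogram of its $Z$ values.

Given the sensor position, this histogram has at most $CT\sqrt KL$ cells, so its entropy is at most $CT\sqrt KL^2$. If $D$ denotes the whole record, independence of the $\xi_k$ gives
$$\sum_kI(\xi_k;D)\le I(\xi;D)\le CNT^2\sqrt KL^2\le K/1000$$
for small $c$. Pinsker's inequality and Lemma 8, with $a=T$, finish the proof. ∎

*Proof of (b).* Let $T=2^J$ be the largest power of two not exceeding $\sqrt K/(NL^5)$, and put $\Delta=4T\sqrt K$.

*Step 1: trajectories.* Start $K'=\lfloor K/2\rfloor$ targets, called movers, at grid points $c_k$ with spacing $4T$ and $|c_k|\le\Delta$. With $\Lambda(s)=(1-|s|)_+$, set
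$$x_k(t)=c_k+\frac1{2J}\Big(t\xi_k+\sum_{j=0}^{J-1}\ \sum_{l=1}^{2^{J-j}-1}2^{j-1}\xi_{kjl}\,\Lambda(2^{-j}t-l)\Big).$$
All the coefficients $\xi$ are independent and uniform on the unit disc. The speed is at most 1, and $x_k(T)=c_k+a\xi_k$ with $a=T/(2J)$.

Let $\mathcal F_s$ be generated by $\xi_k$ and the $\xi_{kjl}$ with $(l-1)2^j<s$. It determines the path up to time $s$. For $t\ge s$, put $h=\min(t-s,T-t)$. If $h\ge2$, choose $j$ with $2^{j+1}\le h<2^{j+2}$, and let $l$ be an integer nearest to $2^{-j}t$. The corresponding term of $x_k(t)$ is independent of $\mathcal F_s$ and of the other terms, and is uniform on a disc of radius at least $h/(32J)$. Hence, for any fixed sensor position and any interval $I$ of length one,
$$P\big(\text{the range of }x_k(t)\text{ lies in }I\mid\mathcal F_s\big)\le CJ/(1+h). \tag{13}$$

The remaining targets rest at equal spacings on two perpendicular segments of length $40\Delta$ centred at the origin.

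*Step 2: reduction to clutter.* Round the sensor angles to multiples of $2\pi K^{-10}$, and truncate the noises of the movers at $\pm L$. This costs $o(1)$ in TV.

Divide the ranges within $3\Delta$ of $R_s$ into unit bins. For every perimeter sensor, the range varies along one of the two segments at a rate between $1/2$ and 1. Each bin therefore contains the true ranges of at least $cK/\Delta$ resting targets.

Since $0<p<1$, the law of the report of such a target has a mixture component, of weight depending only on $p$, under which it is missed with probability $1/2$ and is otherwise uniform in the bin. With probability $1-o(1)$, in every bin of every list at least
$$m=\lfloor c_pK/\Delta\rfloor\ge c_p'NL^5$$
targets use this component.

The data can thus be simulated, up to $o(1)$ in TV, from a reduced model. It consists of the returns of the movers and, independently in each bin of each list, a $\mathrm{Binomial}(m,1/2)$ number of uniform clutter points. It suffices to treat deterministic strategies in this model.

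*Step 3: fixed angles.* Fix the sequence $\theta$ of all $NT$ angles. Let $W_k(\theta)$ be the set of bins, over all lists, within $2T$ of the range of $c_k$. It contains all returns of mover $k$. Let $Y_k$ be the unlabelled superposition of these returns and the clutter in $W_k(\theta)$. Let $Q$ be the law of that clutter alone.

Consider one list, and let $g_r$ be the density, of total mass $p$, of a return from range $r$. Apart from a singular part of mass at most $2^{-m}$, the likelihood ratio with respect to $Q$ is
$$\lambda_r=1-p+\sum_z\frac{g_r(z)}{m+1-n(z)} .$$
The sum runs over the observed points, and $n(z)$ is the number of points in the bin of $z$.

Under $Q$ the bins contribute independently. By binomial concentration, each contribution has variance at most $C(\sup g_r)^2/m$, with the supremum taken over that bin. As $E_Q[\lambda_r]\le1$, it follows that
$$E_Q[\lambda_r\lambda_{r'}]\le1+Cm^{-1}e^{-|r-r'|}.$$

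Condition on $\xi_k$, and let $Z$ be the product of these ratios averaged over the path. Taking two conditionally independent paths, with ranges $r_{it}$ and $r'_{it}$, gives
$$E_Q[Z^2]\le E\exp\sum_tO_t,\qquad O_t=\frac Cm\sum_ie^{-|r_{it}-r_{it}'|}.$$
Fix the second path. By (13),
$$E\Big[\sum_{t\ge s}O_t\,\Big|\,\mathcal F_s\Big]\le\eta:=CNJ^2/m=o(1).$$
Ordering the times gives $E(\sum_tO_t)^n\le n!\,\eta^n$ for every $n$, as in Khas'minskii's lemma. Therefore $E_Q[Z^2]\le1/(1-\eta)$, while $E_Q[Z]\ge1-NT2^{-m}$.

The law of $Y_k$ given $\xi_k$ is thus uniformly within $o(1)$ of $Q$. If $\pi(\cdot\mid\theta,Y_k)$ denotes the posterior law of $\xi_k$, then, uniformly in $k$ and $\theta$,
$$E\,\mathrm{TV}\big(\pi(\cdot\mid\theta,Y_k),\text{uniform}\big)=o(1). \tag{14}$$

*Step 4: feedback.* Let $\Theta$ be the sequence of angles chosen by the strategy. Let $U_k$ collect the path coefficients, detections and noises of mover $k$. Let $D_k$ consist of $\Theta$, $Y_k$, all $U_l$ with $l\ne k$, and the clutter outside $W_k(\Theta)$. It determines the estimate.

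For fixed $\theta$, the event $\{\Theta=\theta\}$ is determined by $Y_k$ and the outside variables, all defined with the angles $\theta$. The outside variables are independent of $(\xi_k,Y_k)$. The law of $\xi_k$ given $D_k$ is therefore $\pi(\cdot\mid\Theta,Y_k)$.

It remains to transfer (14). The $U_k$ and the clutter in the various bins have a product law. Conditioning on $\Theta=\theta$ produces relative entropy $-\log P(\Theta=\theta)$ with respect to this law, and the mean of this quantity is at most $10NTL$.

We use Shearer's inequality for relative entropy (Madiman and Tetali, 2010). It states that if every coordinate of a product space lies in at most $n$ of a family of sets, then the relative entropies of the marginals on these sets, with respect to a product law, sum to at most $n$ times the total. Each bin lies in at most $C\sqrt K$ of the sets $W_k(\theta)$, because the corresponding grid points lie in a strip of width $CT$.

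Consider the marginal consisting of $U_k$ and the clutter in $W_k(\theta)$. Averaged over $k$ and $\Theta$, its relative entropy is at most
$$CNTL/\sqrt K\le CL^{-4}.$$
By Pinsker's inequality, (14) holds under feedback on average over $k$. Lemma 8 now gives a tracking radius of at least $T/(20J)$. ∎

*Proof of (c).* Put $u_0=\sqrt{K/N}\,L^{-12}$ for open-loop strategies and $u_0=(K/N)L^{-12}$ for static ones. Put $T=\lceil u_0\rceil$. The last $T$ scans use at most $n$ distinct sensor positions, where $n=NT$ or $n=N$ respectively. In both cases $NT\le2K$ and $nu_0\le KL^{-11}$.

*Step 1: two formations.* Put $J=\lceil L\rceil$ and $H=\lfloor(K/J-1)/2\rfloor$. Let $\beta$ be $1_{[-1/2,1/2]}$ convolved with the $N(0,L^{-2})$ density. Draw $z$ uniformly from the disc of radius $R/2$ and a unit vector $e$ uniformly. Place targets at
$$z+L^{-5}k\,e+u\,\beta(k/H)\cos\phi_j\,e^\perp,\qquad \phi_j=\phi+2\pi j/J,$$
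for $|k|\le H$ and $0\le j<J$. The remaining targets, fewer than $2J$, rest at the origin.

The amplitude $u$ grows from 0 to $u_0$ at speed at most 1. The phase $\phi$ is 0 or $\pi/J$, with equal probabilities. The estimator may be told $z$ and $e$.

The cosines belonging to the two phases differ by at least $2/J^2$. Also $\beta\ge1/3$ on $[-1/2,1/2]$. Over a longitudinal distance $u_0/J^2$, the factor $\beta$ changes by $o(J^{-2})$, since $|\beta'|\le CL$. Thus at least $K/3$ targets of the first final formation are at distance at least $u_0/(2J^2)$ from the whole second formation. For $\ell<u_0/(4J^2)$ and any estimate, the two values of $M_\ell$ therefore sum to at least $K/4$.

*Step 2: ranges.* The sensor positions are independent of $(z,e)$. With probability at least $0.98$, all of them are at distance at least $K^4$ from $z$, and every line of sight to $z$ makes with $e$ an angle whose cosine has modulus at least $1/(100n)$.

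On this event, after replacing $k$ by $-k$ if necessary, the ranges in any one list equal
$$r_{kj}=r_0+\delta\big(k+y\,\beta(k/H)\cos\phi_j\big)$$
up to errors $O(K^{-2})$. Here $0<\delta\le L^{-5}$ and $|y|\le100nu_0L^5\le H/L^4$. The errors cost $o(1)$ in TV over all lists.

Every interval of length $\delta$ contains at most $2J\le4L$ of the $r_{kj}$. Put
$$V_{kj}=\partial_\phi r_{kj}=-\delta y\,\beta(k/H)\sin\phi_j ,$$
so that $\sum|V_{kj}|\le K^2$. We claim that $\sum V_{kj}e^{\mathrm i\xi r_{kj}/\delta}$ is smaller than every fixed power of $1/K$, uniformly in $\phi$ and $|\xi|\le1$.

If $|\xi|\le L^3/H$, then $|\xi y|\le1/L$. Expand the exponential in powers of $\cos\phi_j$. Since $\sum_j\sin\phi_j\cos^m\phi_j=0$ for $m\le J-2$, the sum is at most $K^2L^{1-J}$.

If $L^3/H<|\xi|\le1$, fix $j$ and extend the sum to all $k\in\mathbb Z$, at a cost of $K^Ce^{-L^2/8}$. Apply Poisson summation and shift each integral to $\operatorname{Im}k=\pm H/L$. There $|\beta(k/H)|\le2\beta(\operatorname{Re}k/H)$, so the extended sum is at most
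$$K^C\sum_{l\in\mathbb Z}e^{-|\xi-2\pi l|H/L+2|\xi y|}\le K^Ce^{-L^2/2}.$$
This proves the claim.

*Step 3: conclusion.* Apply Lemma 9 and integrate over $\phi\in[0,\pi/J]$. Summing over the lists shows that the two records are within $o(1)$ in TV. Adding the resting targets and deleting missed detections cannot increase this distance. Hence $E[M_\ell]\ge(0.98-o(1))K/8$ for every $\ell<u_0/(4J^2)$. ∎

Theorem 7 with $\varepsilon=1/100$ and Theorem 10 combine as follows.

**Corollary 11.** Fix $p\in(0,1]$, and let $v=\sigma$, $R=K^5\sigma$ and $K\to\infty$. Up to powers of $\log K$:

1. For every sufficiently large fixed $A$, the least number of sensors giving tracking radius at most $\sigma\log^AK$ is $\sqrt K$ with feedback and $K$ in open loop. This holds both for perimeter sensors and for sensors anywhere in the plane.
2. If $p<1$ and $1\le N\le\sqrt K/\log^7K$, the tracking radius of perimeter strategies is $\sigma\sqrt K/N$.

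## 5. Conclusion

We constructed a filter and a deployment rule that follow the positions of $K$ unlabelled, speed-limited targets from noisy ranges, with no initial estimate and no data association. In the setting of Corollary 11, steering the sensors by the estimate reduces the number needed from about $K$ to about $\sqrt K$, and neither exponent can be improved.

The powers of the logarithms are large and have not been optimized. The model assumes centralized fusion, unlimited sensing range and no speed limit on the sensors. For $N$ well below $\sqrt K$, the exact rate remains open when $p=1$ or when the sensors may enter the region of the targets.

## References

Alberti, G. S., Felisi, A., Santacesaria, M. and Trapasso, S. I. (2023). Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform. arXiv:2302.03577.

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Ann. Statist.* 36.

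Benjamini, I., Pemantle, R. and Peres, Y. (1998). Unpredictable paths and percolation. *Ann. Probab.* 26.

Boyer, C., Bigot, J. and Weiss, P. (2019). Compressed sensing with structured sparsity and structured acquisition. *Appl. Comput. Harmon. Anal.* 46.

Cohen, A. and Migliorati, G. (2017). Optimal weighted least-squares methods. *SMAI J. Comput. Math.* 3.

Córdoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* 99.

Deb, S., Yeddanapudi, M., Pattipati, K. and Bar-Shalom, Y. (1997). A generalized S-D assignment algorithm for multisensor-multitarget state estimation. *IEEE Trans. Aerosp. Electron. Syst.* 33.

Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D. and Balan, R. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

Finch, D., Haltmeier, M. and Rakesh (2007). Inversion of spherical means and the wave equation in even dimensions. *SIAM J. Appl. Math.* 68.

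Hu, J. and Hu, X. (2010). Nonlinear filtering in target tracking using cooperative mobile sensors. *Automatica* 46.

Kamen, E. W. (1992). Multiple target tracking based on symmetric measurement equations. *IEEE Trans. Automat. Control* 37.

Madiman, M. and Tetali, P. (2010). Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inform. Theory* 56.

Mahler, R. (2003). Multitarget Bayes filtering via first-order multitarget moments. *IEEE Trans. Aerosp. Electron. Syst.* 39.

Martínez, S. and Bullo, F. (2006). Optimal sensor placement and motion coordination for target tracking. *Automatica* 42.

Matoušek, J., Přívětivý, A. and Škovroň, P. (2008). How many points can be reconstructed from k projections? *SIAM J. Discrete Math.* 22.

Shi, Q., Liu, L., Zhang, S. and Cui, S. (2022). Device-free sensing in OFDM cellular network. *IEEE J. Sel. Areas Commun.* 40; arXiv:2108.09177.

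Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
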